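\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\X}{\mathbf X}
\newcommand{\x}{\mathbf x}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\as}{\overset{a.s.}{\longrightarrow}}
\newcommand{\lto}{\rightsquigarrow}
\DeclareMathOperator*{\argmin}{Argmin}

\title{Consistent estimation of generalized Sobol indices with dependent inputs: a necessary and sufficient condition}
\author{Claude}
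\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized Sobol indices are built on the hierarchically orthogonal components of a model with dependent inputs. Chastaing, Gamboa and Prieur proved that their Gram--Schmidt estimator converges almost surely when the model lies in a fixed finite-dimensional space. We allow every square-integrable response and determine the classes of input distributions on which consistent estimation is possible. A penalized version of their procedure recovers all components and indices almost surely for every distribution that admits the decomposition, given an upper bound on its stability constant. No density and no smoothness are needed. Conversely, if any method is consistent on a class of distributions, such a bound can be learned from the inputs, so that the penalized procedure is strongly consistent on that class. Existence of the decomposition is sufficient by itself if and only if no input takes part in two interactions. Otherwise, the unpenalized procedure can diverge even for nearly orthogonal components.

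\medskip\noindent\textbf{AMS Subject Classification:} 62G08, 62G20, 62H99
\end{abstract}

\section{Introduction}

Variance-based sensitivity analysis shares the variability of an output $Y$ among the inputs $X_1,\dots,X_p$ and their interactions. For independent inputs it rests on the orthogonal decomposition of Hoeffding~\cite{hoeffding}, from which Sobol~\cite{sobol} derived his indices. For dependent inputs, Stone~\cite{stone} and Hooker~\cite{hooker} only ask each component to be orthogonal to the functions of a strict subset of its variables. Chastaing \textit{et al.}~\cite{cgp12} prove that this hierarchically orthogonal functional decomposition (HOFD) exists under a lower bound on the joint density, and they use it to define generalized Sobol indices. Il Idrissi \textit{et al.}~\cite{idrissi} obtain existence from conditions on angles between subspaces, which do not involve a density.

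Estimation is understood in a narrower setting. In~\cite{cgp15}, Chastaing \textit{et al.} introduce the hierarchically orthogonal Gram--Schmidt (HOGS) procedure. Their main result, Proposition~4.1, gives the almost sure convergence of the fitted model when the regression function is a combination of a fixed finite set of basis functions. Champion \textit{et al.}~\cite{champion} study boosting for finite expansions of order two. Growing bases are covered by Stone~\cite{stone} and Huang~\cite{huang}, who obtain rates for the components when the density is bounded above and away from zero on a product of compact sets. Density bounds of this kind also underlie the tree-based method of B\'enard~\cite{benard}, the Riesz basis of Ferrere \textit{et al.}~\cite{ferrere1}, and the minimax results of~\cite{ferrere2} for additive models. Wahl~\cite{wahl} uses an angle condition to estimate one term in the presence of a nuisance term. These works do not tell whether the HOFD can be estimated whenever it exists.

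The obstacle is that hierarchical orthogonality consists of infinitely many constraints under an unknown distribution. A sample can enforce only finitely many of them. A fitted interaction may therefore hide a large main effect, which is cancelled by another interaction and leaves no trace in the fitted model.

The aim of this paper is to settle the consistency question. Let $\kappa(P)$ be the largest norm of the maps sending a function to its components under the input law $P$. It is finite exactly when the HOFD exists and is unique. We prove three results.
\begin{enumerate}
\item A penalized HOGS procedure is strongly consistent for every $P$ with $\kappa(P)<\infty$ and every square-integrable $Y$, provided that its tuning parameter stays bounded and eventually dominates $\kappa(P)$ (Theorem~\ref{thm1}).
\item No method is consistent for all models on a class of input laws unless such a tuning parameter can be computed from the data (Theorem~\ref{thm2}).
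\item The class of all laws with $\kappa(P)<\infty$ admits a consistent estimator if and only if the interactions of the model do not overlap (Theorem~\ref{thm3}).
\end{enumerate}
In particular, under the assumptions of~\cite{cgp12}, the original HOGS estimator with a growing basis converges to the true components (Corollary~\ref{cor}). Also, a single estimator is consistent for all densities that admit the HOFD and have some fractional smoothness in $L^1$, even if they vanish or are unbounded (Proposition~\ref{prop}).

Section~\ref{s2} defines the indices and the stability constant, and Section~\ref{s3} describes the procedure. The asymptotic results are stated in Section~\ref{s4} and applied in Section~\ref{s5}. Their proofs are gathered in the appendices.

\section{Generalized Sobol indices and stability}\label{s2}

\subsection{Setting and notation}

Let $\X=(X_1,\dots,X_p)$ have an arbitrary law $P$ on $\R^p$, and let $Y$ be a real random variable with $0<V(Y)<\infty$. We write $\ps\cdot\cdot$ and $\norm\cdot$ for the $L^2$ inner product and norm. For $u\subseteq\{1,\dots,p\}$, the laws of $\X_u=(X_i)_{i\in u}$ and of the remaining coordinates are $P_u$ and $P_{-u}$. The symbol $\subset$ means strict inclusion.

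The model is specified by a family $\cS$ of subsets of $\{1,\dots,p\}$ that contains all subsets of its members. Its order is $d=\max_{u\in\cS}|u|\ge1$. Let $H_u$ be the space of square-integrable functions of $\X_u$, and set
\[
H_u^0=H_u\cap\Big(\sum_{v\subset u}H_v\Big)^{\perp},\qquad H=\overline{\sum_{u\in\cS}H_u}.
\]
Thus $H_\emptyset^0$ consists of the constants. By induction, $\sum_{v\subseteq u}H_v^0$ is dense in $H_u$, so the spaces $H_u^0$ are those of~\cite{cgp15}. We denote by $\eta$ the orthogonal projection of $Y$ onto $H$. If $\cS$ contains all subsets, then $\eta(\X)=\E(Y\mid\X)$. Otherwise the model may be misspecified.

\subsection{The stability constant and the indices}

\begin{definition}
The law $P$ is \emph{decomposable} if every $f\in H$ has a unique expansion $f=\sum_{u\in\cS}T_uf$ with $T_uf\in H_u^0$. The \emph{stability constant} $\kappa(P)\in[1,\infty]$ is the infimum of the numbers $k$ such that
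\[
\max_{u\in\cS}\norm{h_u}\le k\,\Big\|\sum_{u\in\cS}h_u\Big\|\qquad\text{for all }h_u\in H_u^0,\ u\in\cS .
\]
\end{definition}

A closely related constant is used in~\cite{ferrere1}. If $P$ is decomposable, then $\kappa(P)=\max_u\norm{T_u}<\infty$ by the open mapping theorem. Conversely, if $\kappa(P)<\infty$, all sums of the spaces $H_u^0$, $u\in\cS$, are direct and closed. Hence $P$ is decomposable, and
\begin{equation}\label{split}
H_u=\bigoplus_{v\subseteq u}H_v^0,\qquad u\in\cS .
\end{equation}

For decomposable $P$, the components of $\eta$ are $\eta_u=T_u\eta$. For $u\ne\emptyset$, the generalized Sobol index of~\cite{cgp12} is
\[
S_u=\frac{V(\eta_u)+\sum_{v\neq u}\operatorname{Cov}(\eta_u,\eta_v)}{V(Y)}=\frac{\ps{\eta_u}{\eta}}{V(Y)} .
\]
The standing assumptions (C.1)--(C.2) of~\cite{cgp12,cgp15} imply
\begin{equation}\label{C}
\boxed{\ \exists\,M\in(0,1],\quad \forall\,u\subseteq\{1,\dots,p\},\qquad P\ge M\,P_u\otimes P_{-u}.\ }\tag{C}
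\end{equation}
This condition is sufficient for decomposability (Lemma~\ref{lemC}). We assume it only where we say so.

\section{The penalized Gram--Schmidt procedure}\label{s3}

We observe independent copies $(y^s,\x^s)$, $s=1,\dots,n$, of $(Y,\X)$. The empirical inner product is $\ps\cdot\cdot_n$, and $\hat V_n$ is the empirical variance of $Y$.

Fix a product probability measure $Q=\otimes_iQ_i$. For each $i$, let $(\psi^i_l)_{l\ge0}$ be bounded Borel functions, orthonormal in $L^2(Q_i)$, with $\psi^i_0=1$. Let $H_u^L$ be the span of the products $\prod_{i\in u}\psi^i_{l_i}(x_i)$ with $0\le l_i\le L$. List the members of $\cS$ as $u_1=\emptyset,u_2,\dots,u_J$, by nondecreasing cardinality, and put
\[
V_0^L=\{0\},\qquad V_j^L=\sum_{i\le j}H_{u_i}^L,\qquad V^L=V_J^L .
\]
With this ordering, every strict subset of $u_j$ comes before $u_j$, and no earlier set contains $u_j$. The products with $u\in\cS$ and $1\le l_i\le L$ form a $Q$-orthonormal basis of $V^L$. We collect them in a vector $\Phi_L$ and set
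\[
N_L=\sup_{\x}|\Phi_L(\x)|^2\ \ge\dim V^L,\qquad G_L=\E\big(\Phi_L(\X)\Phi_L(\X)^{\top}\big).
\]

For a ridge parameter $\rho\ge0$, equip $V^L$ with
\[
\ps fg_*=\ps fg_n+\rho\ps fg_Q ,
\]
where $\ps\cdot\cdot_Q$ is the inner product of $L^2(Q)$. If this form is degenerate, which requires $\rho=0$, all estimators are set to zero. Otherwise let $\hat H_u^{0,L}$ be the $*$-orthogonal complement of $\sum_{v\subset u}H_v^L$ in $H_u^L$. For $\rho=0$ and $Q_i=P_i$, these are the spaces built in~\cite{cgp15}. The HOGS estimator splits the least-squares fit exactly along them. We instead allow a residual whenever this makes the current component sufficiently smaller.

\medskip\noindent\textbf{\emph{Penalized HOGS Procedure}} (parameters $L\geq1$, $\rho\ge0$ and $K\ge1$).
\begin{enumerate}
\item \textbf{Global fit.} Compute $r_J=\argmin_{f\in V^L}\ \norm{Y-f}_n^2+\rho\norm f_Q^2$.
\item \textbf{Extraction of the components.} For $j=J,J-1,\dots,1$, compute
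\begin{equation}\label{step}
(\hat\eta_{u_j},r_{j-1})\in\argmin_{f\in\hat H_{u_j}^{0,L},\ g\in V_{j-1}^L}\ \norm f_*+2K\norm{r_j-f-g}_* .
\end{equation}
In case of ties, take the minimizer with the smallest $\norm f_*^2+\norm g_*^2$.
\item \textbf{Indices.} For $u\neq\emptyset$, set $\hat S_u=\ps{\hat\eta_u}{Y}_n/\hat V_n$.
\end{enumerate}

Each problem~\eqref{step} is convex and finite-dimensional. Its norms are not squared, as in the square-root Lasso~\cite{belloni} and in exact penalization for inverse problems~\cite{burger}. This is why a fixed $K$ can leave no asymptotic bias. Working from the highest interaction downwards is also a feature of the purification algorithm of~\cite{lengerich}. The role of the penalty here is the following. A lower-order term hidden in $f$ increases the norm of $f$, and this increase is visible in the sample even when the hidden term cannot be identified.

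By the \emph{default version} of the procedure we mean the following choice, which does not depend on $P$. Each $Q_i$ is the logistic law, with distribution function $F$, and $\psi_l^i=\sqrt2\cos(\pi lF)$ for $l\ge1$. The parameters $L=L_n$ and $\rho=\rho_n$ satisfy
\[
L_n\to\infty,\qquad \rho_n=\big(L_n^d\log n/n\big)^{1/2}\to0 .
\]

\section{Asymptotic results}\label{s4}

\subsection{Strong consistency}

\begin{theorem}\label{thm1}
Let $P$ be decomposable. Run the procedure with deterministic $L_n\to\infty$ and $\rho_n\to0$, and with possibly random $K_n$. Assume that
\begin{enumerate}
\item[\rm(A.1)] $\bigcup_LH_u^L$ is dense in $H_u$ for every $u\in\cS$;
\item[\rm(A.2)] $\lambda_n:=\lambda_{\min}(G_{L_n})+\rho_n$ is positive for large $n$, and $N_{L_n}\log n/(n\lambda_n)\to0$;
\item[\rm(A.3)] almost surely, $\kappa(P)\le\liminf_nK_n\le\limsup_nK_n<\infty$.
\end{enumerate}
Then, for every square-integrable response,
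\begin{equation}\label{conv}
\norm{\hat\eta_u-\eta_u}\as0\quad(u\in\cS),\qquad \hat S_u\as S_u\quad(u\in\cS\setminus\{\emptyset\}).
\end{equation}
For the default version, {\rm(A.1)} and {\rm(A.2)} hold for every $P$.
\end{theorem}

The inputs may be discrete, continuous or singular. Under~\eqref{C}, a large enough $K$ eventually makes the penalty inactive. This gives a statement on the estimator of~\cite{cgp15} itself.

\begin{corollary}\label{cor}
Assume~\eqref{C}, take $Q_i=P_i$, and assume {\rm(A.1)}. If $L_n\to\infty$ and $N_{L_n}\log n/n\to0$, then the unpenalized least-squares HOGS estimator satisfies~\eqref{conv}.
\end{corollary}

Both results are proved in Appendix~\ref{appA}. When the marginal distribution functions $F_i$ are continuous, as in~\cite{cgp15}, one may take $\psi_l^i=\sqrt2\cos(\pi lF_i)$. The growth condition is then $L_n^d\log n=o(n)$. It is within a logarithm of the requirement $\dim V^{L_n}\le n$, without which the least-squares fit is not unique. Compared with Proposition~4.1 of~\cite{cgp15}, the finite expansion is no longer assumed, and the limits are the true components and indices.

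\subsection{A necessary and sufficient condition}

We now show that (A.3) reflects a limit shared by all methods. An estimator is a Borel function of the sample (jointly with $\x_u$, for a component). It may depend on the class of laws under study, but not on the unknown member of that class.

A \emph{moment} is a map $\theta(P)=\int\varphi\,dP^{\otimes m}$, where $m\ge1$ and $\varphi$ is a bounded Borel function. These maps define the topology used by Le Cam and Schwartz~\cite{lecam} to study consistent estimation. We call a set of laws \emph{moment-closed} if it has the form $\{P:(\theta_i(P))_{i\ge1}\in\Gamma\}$, for a sequence of moments $\theta_i$ and a closed set $\Gamma\subseteq\R^{\mathbb N}$. Weakly closed sets are moment-closed, because weak convergence is determined by countably many bounded continuous functions.

\begin{theorem}\label{thm2}
For any class $\cP$ of decomposable laws, the following statements are equivalent.
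\begin{enumerate}
\item[\rm(a)] There are estimators $\tilde\eta_u$, $u\in\cS$, such that $\norm{\tilde\eta_u-\eta_u}\to0$ in probability whenever $P\in\cP$ and $Y=f(\X)+\xi$, with $f\in H$ and $\xi\sim N(0,1)$ independent of $\X$.
\item[\rm(b)] There are estimators of all the indices $S_u$ that converge in probability in the same models.
\item[\rm(c)] The class $\cP$ is covered by countably many moment-closed sets $\cC_k$ such that $\kappa$ is bounded on each $\cP\cap\cC_k$.
\item[\rm(d)] There are statistics $K_n=K_n(\x^1,\dots,\x^n)$ satisfying {\rm(A.3)} for every $P\in\cP$.
\item[\rm(e)] For some statistics $K_n$, the default penalized HOGS procedure satisfies~\eqref{conv} for every $P\in\cP$ and every square-integrable response.
\end{enumerate}
\end{theorem}

We call such a class \emph{estimable}. The proof is given in Appendix~\ref{appB}.

\subsection{Overlapping interactions}

A \emph{step model} is a model in which $P$ has uniform marginals and a positive density on $[0,1)^p$, $Y=\eta(\X)$, and both the density and $\eta$ are constant on the cells of a finite dyadic grid. Such a density is bounded above and away from zero, so~\eqref{C} holds.

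\begin{theorem}\label{thm3}
The class of all decomposable laws is estimable if and only if the two-element sets of $\cS$ are pairwise disjoint.

More precisely, suppose that $\{1,2\},\{1,3\}\in\cS$, and let $\epsilon>0$. Let $Z_n$ be an estimator of $S_2$, or of $\norm{\eta_2}$, that is consistent in probability in every step model. Then there is a model $Y=\eta(\X)$ in which $P$ has uniform marginals and a density on $[0,1)^p$ with values in $(0,4)$, such that
\[
\kappa(P)\le1+\epsilon,\qquad \E\,e^{Y^2}<\infty,\qquad \limsup_nZ_n=+\infty\quad\text{almost surely}.
\]
\end{theorem}

The proof is given in Appendix~\ref{appC}. For the saturated model, existence of the HOFD is thus enough for consistent estimation exactly when $p\le2$. It is enough for additive models in every dimension.

\section{Application}\label{s5}

\subsection{Laws with an unknown stability constant}

The laws of Theorem~\ref{thm3} oscillate at a very sparse sequence of scales. Any prescribed modulus of continuity in $L^1$ removes the obstruction.

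\begin{proposition}\label{prop}
Let $\omega:(0,1]\to(0,\infty)$ be nondecreasing, with $\omega(0+)=0$. Let $\cP_\omega$ consist of all laws satisfying~\eqref{C}, together with all decomposable laws that have a Lebesgue density $q$ with
\[
\int|q(\x+\mathbf z)-q(\x)|\,d\x=O\big(\omega(|\mathbf z|)\big),\qquad \mathbf z\to0 .
\]
Then $\cP_\omega$ is estimable.
\end{proposition}

This is proved in Appendix~\ref{appB}. The resulting estimator uses neither $M$, nor $\kappa(P)$, nor the implied constant. With $\omega(t)=1/\log(e/t)$, it covers at once all decomposable densities whose $L^1$ modulus is $O(|\mathbf z|^\alpha)$ for some $\alpha>0$, and in particular those of bounded variation.

\subsection{Test cases}

\paragraph{Test case 1: correlated Gaussian inputs.}
In the second example of~\cite{cgp15}, $(X_1,X_2)$ is Gaussian with correlation $\gamma=0.6$, and $X_3$ is an independent Gaussian variable. As noted there, the density condition fails. The angle condition of~\cite{idrissi} also fails for $\gamma\ge1/2$~\cite{kuskova}. By independence, $H^0_{u\cup\{3\}}=H_u^0\otimes H_3^0$ for $u\subseteq\{1,2\}$. So the only non-orthogonal pairs are $(H_1^0,H_2^0)$ and $(H_{13}^0,H_{23}^0)$. For both, the cosine of the angle is the maximal correlation of $(X_1,X_2)$, which is $|\gamma|$~\cite{gebelein}. Hence $\kappa(P)=(1-\gamma^2)^{-1/2}=5/4$, and the default procedure with $K=5/4$ is strongly consistent for every response. Proposition~\ref{prop} covers an unknown $\gamma\in(-1,1)$.

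\paragraph{Test case 2: divergence without the penalty.}
Let $\{1,2\},\{1,3\}\in\cS$, and run the unpenalized HOGS estimator with the cosine basis of $[0,1]$ and any $L_n$ allowed by Corollary~\ref{cor}. It is consistent in all step models. Apply Theorem~\ref{thm3} with $\epsilon\le1$ to the $L^2[0,1]$ norm of $\hat\eta_2$. We obtain a model in which $\limsup_n\norm{\hat\eta_2-\eta_2}=\infty$ almost surely. Its input law is equivalent to the product of its marginals, which is hypothesis (H.1) of~\cite{cgp15}. In the same model, the default penalized procedure with $K=2$ converges.

\section{Conclusions and perspectives}

Consistent estimation of the HOFD on a class of input laws is equivalent to learning a finite upper bound on the stability constant. Whenever this is possible, the penalized HOGS procedure converges almost surely under a second moment condition on the response. Our results give no rate of convergence, and none should be expected without smoothness of $\eta$~\cite[Chapter 3]{gyorfi}. The general rule for $K_n$ in Appendix~\ref{appB} is not meant for computation. Practical rules for specific classes, and rates under a bound on $\kappa(P)$ and smoothness of the components, remain to be studied.

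\appendix

\section{Convergence of the procedure}\label{appA}

\subsection*{Additional notation}

We drop the index $n$ from $L_n$ and $\rho_n$, and assume (A.1) and (A.2) in the next two lemmas. For $f\in V^L$, put $\norm f_\rho^2=\norm f^2+\rho\norm f_Q^2$. For a sequence $f_n\in V^{L_n}$ and $f\in H$, write
\[
f_n\lto f\qquad\text{if}\qquad\norm{f_n-f}^2+\rho_n\norm{f_n}_Q^2\to0 .
\]
This relation is linear, and it implies $\norm{f_n}_\rho\to\norm f$. Every $f\in H_u$ is such a limit of a deterministic sequence $f_n\in H_u^{L_n}$. Indeed, take $b_k\in\bigcup_LH_u^L$ converging to $f$, and set $f_n=b_{k(n)}$ with $k(n)\to\infty$ slowly enough.

\subsection{Preliminary results}

The first lemma uses matrix concentration as in~\cite{cohen}. The second uses the customary truncation of the response~\cite{gyorfi}.

\begin{lemma}\label{lemnorm}
Almost surely, $\norm f_*/\norm f_\rho\to1$ uniformly over $f\in V^{L}\setminus\{0\}$.
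\end{lemma}

\begin{proof}
The matrix Chernoff inequality~\cite[Theorem 1.1]{tropp} gives the following bound. If $A_1,\dots,A_n$ are independent positive semidefinite $m\times m$ matrices with mean $I$ and operator norm at most $R$, then
\[
\Prob\Big(\Big\|\frac1n\sum_sA_s-I\Big\|_{\rm op}>t\Big)\le2m\,e^{-nt^2/(3R)},\qquad0<t<1 .
\]
Apply it to $A_s=W\big(\Phi_L(\x^s)\Phi_L(\x^s)^\top+\rho I\big)W$, where $W=(G_L+\rho I)^{-1/2}$, with $R=N_L/\lambda_n+1$. By (A.2), $R\log n/n\to0$. Since the basis contains the constant $1$, we have $\lambda_n\le1+\rho$, so $m\le N_L=o(n)$. The bound is thus summable for every $t$. The operator norm in it equals $\sup_f\big|\norm f_*^2/\norm f_\rho^2-1\big|$, and the Borel--Cantelli lemma concludes.
\end{proof}

On this almost sure event, polarization gives
\begin{equation}\label{polar}
f_n\lto f,\quad g_n\lto g\qquad\Longrightarrow\qquad\ps{f_n}{g_n}_*\to\ps fg .
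\end{equation}

\begin{lemma}\label{lemfit}
Almost surely, $r_J\lto\eta$.
\end{lemma}

\begin{proof}
The residual $\varepsilon=Y-\eta(\X)$ is orthogonal to $H$. Fix $b\in\bigcup_LV^L$ and $B>0$. Set $\varepsilon'=\varepsilon\mathbf 1_{\{|\varepsilon|\le B\}}$ and $\varepsilon''=\varepsilon-\varepsilon'$. Let $\zeta_n$ be the empirical mean of the vector $\varepsilon'\Phi_L(\X)$ minus its expectation. Then $\E|\zeta_n|\le B\sqrt{N_L/n}$, and changing one observation changes $|\zeta_n|$ by at most $2B\sqrt{N_L}/n$. By the bounded differences inequality,
\[
\Prob\Big(|\zeta_n|>B\sqrt{N_L/n}\,\big(1+2\sqrt{\log n}\big)\Big)\le n^{-2}.
\]
Hence $|\zeta_n|/\sqrt{\lambda_n}\to0$ almost surely, by (A.2).

The normal equations of the global fit are
\begin{equation}\label{normal}
\ps{r_J}f_*=\ps Yf_n,\qquad f\in V^L .
\end{equation}
For $f=a^\top\Phi_L$, we have $|a|\le\norm f_\rho/\sqrt{\lambda_n}$ and $\ps{\varepsilon'}f=-\ps{\varepsilon''}f$. Therefore, once $b\in V^L$,
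\[
\ps{r_J-b}f_*=\ps{\eta-b+\varepsilon''}f_n+a^\top\zeta_n-\ps{\varepsilon''}f-\rho\ps bf_Q .
\]
Take $f=r_J-b$. The Cauchy--Schwarz inequality and Lemma~\ref{lemnorm} give
\[
\norm{r_J-b}_\rho\le(1+o(1))\Big(\norm{\eta-b+\varepsilon''}_n+\frac{|\zeta_n|}{\sqrt{\lambda_n}}+\norm{\varepsilon''}+\sqrt\rho\,\norm b_Q\Big).
\]
By the strong law of large numbers, the upper limit is almost surely at most $\norm{\eta-b}+2\norm{\varepsilon''}$. Let $B\to\infty$ along the integers. The triangle inequality then yields
\[
\limsup_n\big(\norm{r_J-\eta}^2+\rho\norm{r_J}_Q^2\big)^{1/2}\le2\norm{\eta-b}\quad\text{almost surely}.
\]
By (A.1), we may let $b$ tend to $\eta$ along a sequence.
\end{proof}

The next lemma is the argument of~\cite{stone,cgp12}, with the constant made explicit.

\begin{lemma}\label{lemC}
Under~\eqref{C}, $\kappa(P)\le(1+M^{-1/2})^J$.
\end{lemma}

\begin{proof}
Let $h_v\in H_v^0$ for $v\in\cS$, and put $s_j=\sum_{i\le j}h_{u_i}$. Fix $j$ and write $u=u_j$. By~\eqref{C}, each $h_v$ is square-integrable for $P_u\otimes P_{-u}$. No $u_i$ with $i<j$ contains $u$. So, for $P_{-u}$-almost every $\mathbf z$, the function $s_{j-1}(\cdot,\mathbf z)$ of $\x_u$ lies in $\sum_{v\subset u}H_v$ and is orthogonal to $h_u$. Thus
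\[
\norm{s_j}^2\ge M\int\norm{h_u+s_{j-1}(\cdot,\mathbf z)}^2\,dP_{-u}(\mathbf z)\ge M\norm{h_u}^2 .
\]
This also gives $\norm{s_{j-1}}\le(1+M^{-1/2})\norm{s_j}$, and we iterate from $j=J$.
\end{proof}

\subsection{Main convergence results}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Work on the almost sure event where (A.3) and the conclusions of Lemmas~\ref{lemnorm} and~\ref{lemfit} hold. Write $\kappa=\kappa(P)$ and $R_j=\sum_{i\le j}\eta_{u_i}$, so that $r_J\lto R_J$. We show that
\begin{equation}\label{induc}
r_j\lto R_j\qquad\Longrightarrow\qquad\hat\eta_{u_j}\lto\eta_{u_j}\ \text{ and }\ r_{j-1}\lto R_{j-1}.
\end{equation}
Put $u=u_j$, $f=\hat\eta_u$, $g=r_{j-1}$ and $e=r_j-f-g$.

\emph{Upper bound.} The minimum in~\eqref{step} is unchanged if $\hat H_u^{0,L}$ is replaced by $H_u^L$. Indeed, the $*$-projection of the first argument onto $\sum_{v\subset u}H_v^L\subseteq V_{j-1}^L$ can be moved to the second argument without increasing the criterion. Choose $a_n\in H_u^L$ and $b_n\in V_{j-1}^L$ with $a_n\lto\eta_u$ and $b_n\lto R_{j-1}$. Then $r_j-a_n-b_n\lto0$. Since $K_n$ is bounded, \eqref{polar} shows that the criterion at $(a_n,b_n)$ tends to $\norm{\eta_u}$. By minimality and Lemma~\ref{lemnorm},
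\begin{equation}\label{upper}
\norm f_\rho+2K_n\norm e_\rho\le\norm{\eta_u}+o(1).
\end{equation}

\emph{Lower bound.} Let $h=T_uf$. By~\eqref{split}, $f-h$ lies in $\sum_{v\subset u}H_v^0$ and is orthogonal to $h$. Hence
\begin{equation}\label{pyth}
\norm f_\rho^2=\norm h^2+\norm{f-h}^2+\rho\norm f_Q^2 .
\end{equation}
No $u_i$ with $i<j$ contains $u$, so~\eqref{split} also gives $T_ug=0$. Thus $\eta_u-h=T_u(R_j-r_j+e)$, and
\begin{equation}\label{lower}
\norm{\eta_u-h}\le\kappa\norm e_\rho+o(1).
\end{equation}

\emph{Conclusion.} From~\eqref{pyth} and~\eqref{lower}, $\norm f_\rho\ge\norm{\eta_u}-\kappa\norm e_\rho-o(1)$. Together with~\eqref{upper}, this gives $(2K_n-\kappa)\norm e_\rho\le o(1)$. By (A.3), $e\lto0$. Then $h\to\eta_u$ by~\eqref{lower}. Comparing~\eqref{upper} with~\eqref{pyth}, we obtain $\norm{f-h}^2+\rho\norm f_Q^2\to0$. So $f\lto\eta_u$ and $g=r_j-f-e\lto R_{j-1}$, which is~\eqref{induc}.

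By downward induction, all the components converge. By~\eqref{normal} and~\eqref{polar},
\[
\ps{\hat\eta_u}Y_n=\ps{\hat\eta_u}{r_J}_*\to\ps{\eta_u}\eta .
\]
Since $\hat V_n\to V(Y)$ almost surely, the indices converge too.

Finally, consider the default version. The span of the products of cosines is uniformly dense in $C([0,1]^{|u|})$, and $F$ is a homeomorphism from $\R$ onto $(0,1)$. This gives (A.1) for every $P$. Moreover $N_L\le J(2L)^d$ and $\lambda_n\ge\rho_n$, so the ratio in (A.2) is at most $J2^d\rho_n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Take $\rho=0$. Applying~\eqref{C} with $u=\{i\}$ and taking marginals gives $P_{\{i,\dots,p\}}\ge MP_i\otimes P_{\{i+1,\dots,p\}}$. Hence $P\ge M^{p-1}Q$ and $\lambda_n\ge M^{p-1}$, so (A.2) holds. Theorem~\ref{thm1} therefore applies with the constant $K=\max(\kappa(P),2M^{-1/2})$. It remains to see that the penalized and unpenalized estimators eventually coincide.

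Almost surely, for large $n$, $\frac12\norm f^2\le\norm f_n^2\le2\norm f^2$ on $V^L$. Let $u=u_j$, $h\in\hat H_u^{0,L}$ and $g\in V_{j-1}^L$. For each value $\mathbf z$ of $\x_{-u}$, the function $g(\cdot,\mathbf z)$ lies in $\sum_{v\subset u}H_v^L$ and is empirically orthogonal to $h$. Hence
\[
\norm{h+g}_n^2\ge\frac M2\int\norm{h+g(\cdot,\mathbf z)}^2dP_{-u}(\mathbf z)\ge\frac M4\int\norm{h+g(\cdot,\mathbf z)}_n^2\,dP_{-u}(\mathbf z)\ge\frac M4\norm h_n^2 .
\]
Write $r_j=f^\circ+g^\circ$ with $f^\circ\in\hat H_u^{0,L}$ and $g^\circ\in V_{j-1}^L$. For any competitor $(f,g)$ in~\eqref{step}, the last inequality gives $\norm{f^\circ-f}_n\le K\norm{r_j-f-g}_n$. Its criterion is thus at least $\norm{f^\circ}_n+K\norm{r_j-f-g}_n$. So a minimizer has zero residual and equals $(f^\circ,g^\circ)$. The procedure therefore splits the least-squares fit exactly.
\end{proof}

\section{Estimable classes}\label{appB}

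\subsection{The characterization}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Theorem~\ref{thm1} gives (d)$\Rightarrow$(e), and (e)$\Rightarrow$(a) is immediate.

\medskip\emph{(a)$\Rightarrow$(b).} Compute $\tilde\eta_u$ on the first half of the sample, and average $\tilde\eta_u(\x^s)y^s$ over the second half. Given the first half, this differs from the average of $\eta_u(\x^s)y^s$ by at most $\norm{\tilde\eta_u-\eta_u}\norm Y$ in $L^1$. It thus tends to $\ps{\eta_u}\eta$ in probability. Divide by $\hat V_n$.

\medskip\emph{(b)$\Rightarrow$(c).} We adapt the Baire category proof of the uniform boundedness principle. Let $\tilde S_u$ be the estimators, and set $U_n=\hat V_n\max_{u\ne\emptyset}|\tilde S_u|$. For $P\in\cP$ and $Y=f(\X)+\xi$ with $f\in H$,
\begin{equation}\label{Ulim}
U_n\to\max_{u\ne\emptyset}|\ps{T_uf}f|\quad\text{in probability}.
\end{equation}
For any law $P$, let $\pi_{n,k}(P,f)$ be the probability of $\{U_n\le k\}$ in this model. For a fixed Borel function $f$, the map $P\mapsto\pi_{n,k}(P,f)$ is a moment, as one sees by integrating out the noise. The total variation distance between $N(a,I)$ and $N(b,I)$ is at most $|a-b|$. Conditioning on the inputs, we get
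\begin{equation}\label{lip}
|\pi_{n,k}(P,f)-\pi_{n,k}(P,g)|\le\sqrt n\,\norm{f-g}.
\end{equation}

Let $\mathcal D$ be the set of finite rational combinations of the default basis functions of $\bigcup_LV^L$. It is a countable set of bounded functions, dense in $H$ for every $P$. For integers $k,m\ge1$ and $f_0\in\mathcal D$, let $\cC(k,m,f_0)$ be the set of laws $P$ such that, for all $g\in\mathcal D$ and all $n\ge k$,
\[
\int g^2\,dP\ge m^{-2}\qquad\text{or}\qquad\pi_{n,k}(P,f_0+g)\ge\tfrac12 .
\]
There are countably many such sets, and each is moment-closed.

These sets cover $\cP$. Indeed, fix $P\in\cP$. The sets
\[
\{f\in H:\ \pi_{n,k}(P,f)\ge\tfrac12\text{ for all }n\ge k\},\qquad k\ge1,
\]
are closed by~\eqref{lip}, and they cover $H$ by~\eqref{Ulim}. By Baire's theorem, one of them contains an open ball, whose center $f_0$ may be taken in $\mathcal D$ and whose radius may be taken equal to $1/m$. Then $P\in\cC(k,m,f_0)$.

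Now let $P$ be any element of $\cP\cap\cC(k,m,f_0)$. Fix $u\neq\emptyset$, and put $\Lambda(f)=\ps{T_uf}f$. By~\eqref{Ulim}, $|\Lambda(f_0+g)|\le k$ for all $g\in\mathcal D$ with $\norm g<1/m$. For these $g$, the identity
\[
2\Lambda(g)=\Lambda(f_0+g)+\Lambda(f_0-g)-2\Lambda(f_0)
\]
gives $|\Lambda(g)|\le2k$. As $P$ is decomposable, $\Lambda$ is continuous. So $|\Lambda(g)|\le2km^2\norm g^2$ on $H$, and by polarization
\[
|\ps{T_uf}g+\ps{T_ug}f|\le4km^2\norm f\norm g,\qquad f,g\in H .
\]
Taking $g=T_uf$ and using $T_u^2=T_u$, we find $\norm{T_uf}\le(4km^2+1)\norm f$. Since $T_\emptyset f=\E f(\X)$, it follows that $\kappa(P)\le4km^2+1$.

\medskip\emph{(c)$\Rightarrow$(d).} We use the selection rule of Dembo and Peres~\cite{dembo}. Merging countably many sequences of moments, we may write $\cC_k=\{P:\theta(P)\in\Gamma_k\}$, with closed sets $\Gamma_k$ and a single sequence $\theta=(\theta_i)$, where $\theta_i(P)=\int\varphi_i\,dP^{\otimes m_i}$. Metrize $\R^{\mathbb N}$ by $\Delta(a,b)=\sum_i2^{-i}\min(1,|a_i-b_i|)$. Let $\hat\theta_{n,i}$ be the average of $\varphi_i$ over $\lfloor n/m_i\rfloor$ disjoint blocks of inputs, or $0$ if $n<m_i$.

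For each $t>0$, Hoeffding's inequality, applied to finitely many coordinates, shows that $\Prob(\Delta(\hat\theta_n,\theta(P))>t)$ decays exponentially in $n$, uniformly in $P$. So there is a deterministic sequence $t_n\to0$ such that
\[
\sup_P\Prob\big(\Delta(\hat\theta_n,\theta(P))>t_n\big)\le n^{-2}.
\]
Let $\hat k_n$ be the smallest $k\le n$ with $\Delta(\hat\theta_n,\Gamma_k)\le t_n$, or $1$ if there is none. For $P\in\cP$, let $k^*$ be the first index with $P\in\cC_{k^*}$. Then $\Delta(\theta(P),\Gamma_k)>0$ for $k<k^*$. By the Borel--Cantelli lemma, almost surely $\hat k_n=k^*$ for all large $n$. Take $K_n=\kappa_{\hat k_n}$, where $\kappa_k\ge1$ is a finite bound for $\kappa$ on $\cP\cap\cC_k$.
\end{proof}

\subsection{Densities with a modulus of continuity}

We write $\norm\cdot_1$ for the total variation norm of a signed measure.

\begin{lemma}\label{lemlsc}
If $\norm{P^m-P}_1\to0$ for a sequence of laws $P^m$ with $\kappa(P^m)\le k$, and if $P$ is decomposable, then $\kappa(P)\le k$.
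\end{lemma}

\begin{proof}
Fix $f\in\mathcal D$, and let $h_u^m(\x_u)$ be Borel versions of its components under $P^m$. Put $\delta_m=\norm{P^m-P}_1$, choose $b_m\to\infty$ with $b_m^2\delta_m\to0$, and set $g_u^m=h_u^m\mathbf 1_{\{|h_u^m|\le b_m\}}$. Then
\[
\int(g_u^m)^2dP\le k^2\int f^2dP^m+b_m^2\delta_m\to k^2\norm f^2 .
\]
Along a subsequence, each $g_u^m$ converges weakly in $L^2(P)$ to some $h_u\in H_u$ with $\norm{h_u}\le k\norm f$. For bounded $\varphi$,
\[
\Big|\int g_u^m\varphi\,dP-\int h_u^m\varphi\,dP^m\Big|\le\norm\varphi_\infty\Big(b_m\delta_m+\frac{k^2\norm f_\infty^2}{b_m}\Big)\to0 .
\]
Taking $\varphi$ to be a function of $\x_v$ with $v\subset u$ shows that $h_u\in H_u^0$. Summing over $u$, with $\varphi$ arbitrary, shows that $\sum_uh_u=f$. By uniqueness, $h_u=T_uf$. As $\mathcal D$ is dense and $T_u$ is continuous, $\norm{T_u}\le k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
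We check condition (c). The laws that satisfy~\eqref{C} with $M=1/k$ form a weakly closed set, on which $\kappa$ is bounded by Lemma~\ref{lemC}.

Next, let $\mathcal E_k$ be the set of laws with $\norm{P(\cdot+\mathbf z)-P}_1\le k\,\omega(|\mathbf z|)$ for $0<|\mathbf z|\le1$. It is weakly closed, because the total variation norm is weakly lower semicontinuous. On $\mathcal E_k$, weak convergence implies convergence in total variation. To see this, let $\phi_\delta$ be a continuous probability density supported in the ball of radius $\delta\le1$. Then $\norm{P-P*\phi_\delta}_1\le k\,\omega(\delta)$ on $\mathcal E_k$. If $P^m\to P$ weakly in $\mathcal E_k$, the densities $P^m*\phi_\delta$ converge pointwise, hence in $L^1$ by Scheff\'e's lemma. So $\limsup_m\norm{P^m-P}_1\le2k\,\omega(\delta)$ for every $\delta$.

By Lemma~\ref{lemlsc}, every decomposable law in the weak closure of $\{P\in\mathcal E_k:\kappa(P)\le k\}$ has $\kappa\le k$. These closures and the sets of the first paragraph cover $\cP_\omega$.
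\end{proof}

\section{Proof of Theorem~\ref{thm3}}\label{appC}

\subsection{Disjoint interactions}

Suppose that the two-element sets of $\cS$ are pairwise disjoint. Then the maximal sets $B_1,\dots,B_m$ of $\cS$ are disjoint and have at most two elements. Let $\cC_k$ be the set of laws such that
\[
V(f_l)\le k^2V(f_1+\dots+f_m)\quad(l\le m),\qquad V(g_i)\le k^2V(g_i+g_j)\quad(\{i,j\}\in\cS,\ i\ne j),
\]
for all bounded continuous functions $f_l$ of $\x_{B_l}$ and $g_i$ of $x_i$. This set is weakly closed, and the inequalities extend to square-integrable functions by density.

A decomposable law belongs to $\cC_k$ for $k\ge3\kappa(P)$. Indeed, after centering, each function on the left is a sum of at most three components of the function on the right.

Conversely, let $P\in\cC_k$ and $h_u\in H_u^0$. The centered functions $f_l=\sum_{\emptyset\ne u\subseteq B_l}h_u$ satisfy $\norm{f_l}\le k\norm{\sum_uh_u}$. If $B_l=\{i,j\}$, then $h_{ij}\perp h_i+h_j$. Hence $\norm{h_{ij}}\le\norm{f_l}$ and $\norm{h_i}\le k\norm{h_i+h_j}\le k\norm{f_l}$. Thus $\kappa(P)\le k^2$, and condition (c) of Theorem~\ref{thm2} holds.

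\subsection{Preliminary results for overlapping interactions}

Assume now that $\{1,2\},\{1,3\}\in\cS$. On $[0,1)^p$, let $\sigma_i=1$ if $x_i<1/2$ and $\sigma_i=-1$ otherwise. Given functions $t,w,c$ of $x_1$, with $|t|<1$ and $\int t=0$, consider
\begin{equation}\label{family}
q_{t,w}=1+t\,(\sigma_2+\sigma_3)+w\,\sigma_2\sigma_3,\qquad \eta^c=\sigma_2+c\,(\sigma_2-\sigma_3).
\end{equation}
When positive, $q_{t,w}$ is a density with uniform marginals. Under it,
\[
\E(\sigma_2\mid X_1)=\E(\sigma_3\mid X_1)=t,\qquad\E(\sigma_2\sigma_3\mid X_1)=w .
\]
For $w=t^2$, it equals $(1+t\sigma_2)(1+t\sigma_3)\in(0,4)$, and $X_2,\dots,X_p$ are then independent given $X_1$.

\begin{lemma}\label{lemortho}
For every $\epsilon>0$ there is $a\in(0,1)$ with the following property. If $t$ vanishes outside $[0,a)$, then the law with density $q_{t,t^2}$ has $\kappa\le1+\epsilon$.
\end{lemma}

\begin{proof}
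Let $h_u\in H_u^0$ and $h_v\in H_v^0$ with $u\neq v$. They are orthogonal if $u$ and $v$ are nested, so suppose that they are not. If $1\in u\cap v$, then $h_u$ and $h_v$ are independent and centered given $\X_{u\cap v}$, so they are again orthogonal.

Otherwise we may assume $1\notin v$, and we pick $i\in v\setminus u$. Write $\norm\cdot_0$ for the $L^2$ norm under Lebesgue measure. The density $q_v$ of $\X_v$ lies between $1-a$ and $1+3a$, so $\norm{h_v}_0\le(1-a)^{-1/2}\norm{h_v}$. The joint density is at most $4$ and $h_v$ does not depend on $x_1$. So the region $\{x_1<a\}$ contributes at most $2\sqrt a\,\norm{h_u}\norm{h_v}_0$ to $|\ps{h_u}{h_v}|$.

On $\{x_1\ge a\}$ the density is $1$. As $h_u$ does not depend on $x_i$ and $i\ne1$, we may replace $h_v$ there by $\bar h=\int h_v\,dx_i$. Hierarchical orthogonality gives $\int h_vq_v\,dx_i=0$. Thus $\bar h=\int h_v(1-q_v)\,dx_i$, and $\norm{\bar h}_0\le3a\norm{h_v}_0$. Altogether,
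\[
|\ps{h_u}{h_v}|\le\delta\norm{h_u}\norm{h_v},\qquad\delta=\frac{2\sqrt a+3a}{\sqrt{1-a}} .
\]
Hence $\norm{\sum_uh_u}^2\ge(1-J\delta)\sum_u\norm{h_u}^2$, and $\delta\to0$ as $a\to0$.
\end{proof}

\begin{lemma}\label{lemstep}
Suppose that $(q_{t,w},\eta^c)$ is a step model, that $c$ takes its values in $\{0\}\cup[1,\infty)$, and that $\int c^2(1-w)\le1$. Put $\beta=\int c(1-t^2)\big/\int(1-t^2)$. Then $\norm{\eta_2}\ge\beta$ and $S_2\ge\beta/5$.
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{explicit}
\eta^c=(1+\beta)\sigma_2-\beta\sigma_3+(c-\beta)(\sigma_2-t)-(c-\beta)(\sigma_3-t).
\end{equation}
The third term is centered given $X_1$. Its conditional mean given $X_2$ is
\[
\int(c-\beta)(\sigma_2-t)(1+t\sigma_2)\,dx_1=\sigma_2\int(c-\beta)(1-t^2)\,dx_1=0 .
\]
So it belongs to $H_{12}^0$, and likewise the fourth term belongs to $H_{13}^0$. Thus~\eqref{explicit} is the HOFD, and $\eta_2=(1+\beta)\sigma_2$. Positivity of the density forces $w<1$. Therefore
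\[
\ps{\sigma_2}{\eta^c}=1+\int c(1-w)\ge1,\qquad V(\eta^c)=1+2\int(c+c^2)(1-w)\le5,
\]
which gives $S_2\ge(1+\beta)/5$.
\end{proof}

\subsection{Construction of the counterexample}

We use a diagonal scheme of the kind found in non-discernibility proofs~\cite{dembo,devroye}. At each stage, a step model with a large index is imitated by a stable model that oscillates rapidly in $x_1$.

Take $a$ from Lemma~\ref{lemortho}, and start with $t_0=c_0=0$ and $n_0=1$. At stage $k\ge1$, choose a dyadic interval $A_k\subseteq[2^{-k}a,2^{1-k}a)$ of length $a_k\le2^{-k}/n_{k-1}$. Define $b_k\geq1$, $\tau_k\in(0,1)$ and the functions $c_k,w_k$ by
\[
b_k=\frac k{a_k},\qquad1-\tau_k^2=2^{-k}e^{-9b_k^2},\qquad c_k=\sum_{j\le k}b_j\mathbf 1_{A_j},\qquad w_k=\sum_{j\le k}\tau_j^2\mathbf 1_{A_j}.
\]
By induction, $t_{k-1}$ is a dyadic step function with mean zero and $t_{k-1}^2=w_{k-1}$, where $w_0=0$.

\emph{A step model with a large index.} The density $q_{t_{k-1},w_k}$ equals $1+\tau_k^2\sigma_2\sigma_3$ for $x_1\in A_k$, and $(1+t_{k-1}\sigma_2)(1+t_{k-1}\sigma_3)$ elsewhere. It is positive, and together with $\eta^{c_k}$ it forms a step model. Moreover,
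\[
\int c_k^2(1-w_k)\le\sum_j2^{-j}b_j^2e^{-9b_j^2}\le1 .
\]
Lemma~\ref{lemstep} applies, with $\beta\ge a_kb_k=k$ because $t_{k-1}=0$ on $A_k$. The quantity estimated by $Z_n$ is thus at least $k/5$. By consistency, there is $n_k>n_{k-1}$ such that, in this model,
\begin{equation}\label{fool}
\Prob(Z_{n_k}>k/6)>1-2^{-k}.
\end{equation}

\emph{A stable imitation.} Let $\chi_m$ equal $+1$ and $-1$ alternately on $2^m$ equal subintervals of $A_k$, and $0$ elsewhere. The function $t=t_{k-1}+\tau_k\chi_m$ has mean zero and satisfies $t^2=w_k$. As $m\to\infty$,
\[
q_{t,t^2}-q_{t_{k-1},w_k}=\tau_k\,\chi_m(x_1)(\sigma_2+\sigma_3)\longrightarrow0\qquad\text{weakly-$*$ in }L^\infty .
\]
The $n_k$-fold product densities then converge weakly-$*$ as well. Indeed, they are uniformly bounded, and product functions span a dense subspace of $L^1$. With the responses given by the fixed function $\eta^{c_k}$, the event in~\eqref{fool} is a fixed Borel set of input samples. Its probability therefore converges. We choose $m$ so large that~\eqref{fool} holds in the model $(q_{t,t^2},\eta^{c_k})$, and set $t_k=t$. This completes stage $k$.

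\emph{The limit model.} The intervals $A_k$ are disjoint, so $t_k$ and $c_k$ converge pointwise to functions $t$ and $c$, with $|t|<1$ and $\int t=0$. Let $P$ have density $q_{t,t^2}$, and let $Y=\eta^c(\X)$. By Lemma~\ref{lemortho}, $\kappa(P)\le1+\epsilon$. We have $|Y|=1$ outside the events $\{X_1\in A_k,\ \sigma_2\ne\sigma_3\}$. The $k$-th of these has probability $a_k(1-\tau_k^2)/2$, and $|Y|\le3b_k$ on it. Hence $\E\,e^{Y^2}\le e+1$. By dominated convergence, $\eta^{c_k}\to\eta^c$ in $L^2(P)$, so $\eta^c\in H$. Also $\E Y=0$ and $V(Y)\ge1$.

The density and the response of this model agree with those of $(q_{t_k,t_k^2},\eta^{c_k})$ unless $x_1\in\bigcup_{j>k}A_j$. In both models, this happens for one of the first $n_k$ observations with probability at most $n_k\sum_{j>k}a_j\le2^{-k}$. So, in the limit model,
\[
\Prob(Z_{n_k}\le k/6)\le2^{1-k}\qquad\text{for every }k .
\]
By the Borel--Cantelli lemma, $Z_{n_k}\to\infty$ almost surely. This proves the second part of the theorem.

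Finally, if the class of all decomposable laws were estimable, Theorem~\ref{thm2}(e) would give an estimator of $S_2$ that is consistent in all step models and also in the model just constructed for it. This is impossible. \qed

\end{document}
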